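# Limits on state preparation for an open qubit with a quantum drive

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a qubit with frequency $\omega$ and spontaneous decay rate $\gamma<\omega$, driven by a classical field through $\sigma_x$. The boundary of its reachable set was recently shown to be analytic away from two conical points, and it touches the Bloch sphere to fourth order along the circle $\langle\sigma_x\rangle=0$. We ask how much of this limit is due to the field being classical. We replace the field by an arbitrary noiseless finite-dimensional quantum controller, coupled with unbounded strength through the same operator, with no access to the emitted photons and no postselection. Every classical boundary point off the circle then becomes an interior point. A forbidden region remains: the least infidelity to a pure state with $|\langle\sigma_x\rangle|=a$ is within universal constant factors of $\alpha a^5+\alpha^{4/3}a^{14/3}$, where $\alpha=\gamma/\omega$. We find its sharp asymptotics as $a\to0$, uniformly in $\alpha$, and attain it with one ancilla qubit and a classical record. The order of contact with the sphere changes from $4$ to $14/3$, so the new boundary is not analytic. In contrast, feedback based on measurements of $\sigma_x$ leaves the reachable set exactly unchanged in a band around the circle.

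---

Spontaneous emission restricts the states in which a two-level system can be prepared, even when the driving field is arbitrarily strong. For a single dipole coupling, Lokutsievskiy and Pechen [1] showed that the unreachable part of the Bloch ball has depth of order $\gamma/\omega$. Minimal transfer times were studied in [2]. Abraamian, Lokutsievskiy and Pechen [3] recently determined the boundary of the reachable set exactly. In these works the drive is a real function of time.

A drive can also be a quantum system, which may become entangled with the qubit and act back on it later [4]. At bounded interaction strength, such coherent feedback can be faster than measurement feedback [5]; other comparisons are made in [6,7]. Lower bounds on preparation errors are known for specified control and measurement resources [8,9], and control-independent speed limits were obtained in [10]. These results do not determine whether the boundary of [3] is a property of the qubit and its coupling, or only of classical driving.

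We answer this question for a controller with an arbitrary finite-dimensional Hilbert space. Put $\omega=1$ and $\alpha=\gamma/\omega\in(0,1)$, and write $X,Y,Z$ for the Pauli matrices. The joint state obeys

$$
\dot\varrho=-i[H(t),\varrho]+\alpha\,\mathcal D[\sigma^-]\varrho,\qquad
H(t)=\tfrac12Z\otimes I+X\otimes B(t)+I\otimes H_c(t).
\tag{1}
$$

Here $\sigma^-=|g\rangle\langle e|=(X-iY)/2$ and $\mathcal D[L]\varrho=L\varrho L^\dagger-\frac12\{L^\dagger L,\varrho\}$. The controls $B(t)$ and $H_c(t)$ are arbitrary integrable Hermitian operators. The qubit starts in $N=|g\rangle\langle g|$, and the prepared state is its marginal at a deterministic time $T$.

Let $\mathcal R_q$ be the closure of the set of prepared states, over all controllers and all $T$. Scalar controls $B=u(t)/2$ give the closed reachable set $\mathcal R$ of [3]. We omit the incoherent control of [1,3], which does not change $\mathcal R$. Our results are as follows.

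1. We determine the least infidelity to every pure state up to universal constant factors. Near the circle $\langle X\rangle=0$ we also find its sharp asymptotics (Theorem 2).

2. We prove that a quantum controller crosses $\partial\mathcal R$ everywhere off this circle, and that $\partial\mathcal R_q$ touches the Bloch sphere to order $14/3$ (Theorem 3).

3. We prove that feedback from measurements of $X$ gives no gain in a band around the circle (Theorem 4). The advantage there requires quantum memory.

4. We construct an asymptotically optimal protocol with one ancilla qubit and a classical record (Appendix).

We first recall the classical results. Let $\mathbf r=(x,y,z)$ be the Bloch vector, write $(y,z)=R(\cos\theta,\sin\theta)$, and put $P=1-|\mathbf r|^2$. Under classical driving,

$$
\dot x=-y-\tfrac\alpha2x,\qquad \dot P=\alpha\big[(1+z)^2-P\big].
\tag{2}
$$

Since $u$ is unbounded, $\theta$ can be treated as a free control: every resulting motion is a limit of motions generated by $u$ [1, Sec. 5]. For prescribed $\theta(t)$, the equations for $(x,R)$ are affine.

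**Theorem 1** (see [1, Theorem 3] and [3, Theorem 3 and its proof]). *The set $\mathcal R$ contains the ball $|\mathbf r|\le1-\pi\alpha/4$. Its boundary is the surface of revolution about the $x$-axis of an analytic curve $\Gamma$. This curve consists of $N$ and two symmetric trajectories $\Gamma^\pm$, which leave $N$ at $t=-\infty$ and end on the axis at finite time. Near $N$, on $\Gamma$,*

$$
P=P_c(x)=\tfrac14\alpha\beta(1+\beta^2)x^4+O(x^6),\qquad \beta=\tfrac16\big(\alpha+\sqrt{12+\alpha^2}\big).
\tag{3}
$$

We have rewritten the coefficient given in [3] using $3\beta^2-1=\alpha\beta$.

*The quantum reachable set*—The set $\mathcal R_q$ is invariant under rotations about the $x$-axis and under $x\mapsto-x$. It is convex, because the controller can choose a protocol at random, with durations equalized by waiting at $N$.

By symmetry, it suffices to consider the pure targets $\mathbf n_a=(a,0,-\sqrt{1-a^2})$ with $0\le a\le1$. The infidelity $\varepsilon=(1-\mathbf n_a\cdot\mathbf r)/2$ satisfies

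$$
4\varepsilon=P+|\mathbf r-\mathbf n_a|^2.
\tag{4}
$$

Let $\varepsilon_q(a)$ be its minimum over $\mathcal R_q$. Let $P_q(x)$ be the least value of $P$ on $\mathcal R_q$ at a given $x$.

Put $v(n)=\sqrt{n(1-n)}$ for $0\le n\le\frac12$, and $v(n)=\frac12$ for $n\ge\frac12$. With $b_+=\max(b,0)$, define

$$
\begin{aligned}
\mu_k(t)&=\min_{n\ge0}\big[(1-t\,v(n))_+^2+k\,t\,n^2\big],\\
G(\mu)&=\min_{w\ge0}\big[(1-w)^2+4w\mu\big]=1-(1-2\mu)_+^2,\\
F(k)&=\int_0^\infty G(\mu_k(t))\,dt .
\end{aligned}
\tag{5}
$$

**Theorem 2.** *There are universal constants $c_1,c_2>0$ such that, for all $0<\alpha<1$ and $0\le a\le1$,*

$$
c_1\big(\alpha a^5+\alpha^{4/3}a^{14/3}\big)\le\varepsilon_q(a)\le c_2\big(\alpha a^5+\alpha^{4/3}a^{14/3}\big).
\tag{6}
$$

*As $a\to0$, uniformly in $\alpha\in(0,1)$,*

$$
\boxed{\ \varepsilon_q(a)=(1+o(1))\,\frac{\alpha a^5}{16}\,F\!\Big(\frac\alpha a\Big).\ }
\tag{7}
$$

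*Moreover, $F(k)\to2-8\sqrt2/15$ as $k\to0$, and $k^{-1/3}F(k)\to F_\infty$ as $k\to\infty$, where*

$$
F_\infty=\frac{9(7+13\sqrt5)}{308}\,(2\sqrt5-2)^{2/3}\approx1.927 .
$$

**Theorem 3.** *Fix $\alpha\in(0,1)$. Every point of $\mathcal R$ outside the circle $\{x=0,\ R=1\}$ is an interior point of $\mathcal R_q$. As $x\to0$,*

$$
\boxed{\ P_q(x)=\big(\tfrac14F_\infty+o(1)\big)\,\alpha^{4/3}|x|^{14/3}.\ }
\tag{8}
$$

*In particular, $\partial\mathcal R_q$ is not of class $C^5$ along this circle.*

*Measurement feedback*—A controller with only classical memory can still use the coupling to measure the qubit. We allow it to apply, at finitely many times, finite-outcome measurements whose Kraus operators commute with $X$. The measurements and the field $u(t)$ may depend on all earlier outcomes. Let $\mathcal R_m$ be the closure of the set of resulting average states. Then $\mathcal R\subset\mathcal R_m\subset\mathcal R_q$.

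**Theorem 4.** *There is $x_0>0$, independent of $\alpha\in(0,1)$, such that*

$$
\mathcal R_m\cap\{|x|\le x_0\}=\mathcal R\cap\{|x|\le x_0\}.
$$

By (3) and (4), the best infidelity under measurement feedback is therefore asymptotic to $\frac1{16}\alpha\beta(1+\beta^2)a^4$. Its ratio to $\varepsilon_q(a)$ tends to infinity as $a\to0$.

*Approaching the optimal fidelity*—The protocol brings the qubit close to the target early and holds it there while weakly entangled with an ancilla. The entanglement turns the damage caused by emission into detected flips $x\mapsto-x$, which occur at a rate of order $\alpha a^2$. After a flip, a classical field drives the qubit back.

Error detection with a noiseless ancilla and fast control is an idea from quantum metrology [11,12]. In our setting all fast operations commute with $X$, so a detected flip cannot be undone at once. This restriction produces the exponents in (6).

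A return within time $\tau$ requires $\tau\gtrsim a$ and an excited population of order $(a/\tau)^2$. It costs an infidelity of order $\alpha a^4/\tau^3$, whereas ignoring the flip costs $a^2$. Correction is thus ineffective during a final interval whose length is of order

$$
\tau_0=a+(\alpha a^2)^{1/3},
\tag{9}
$$

and the total error is of order $\alpha a^4\tau_0$. The Appendix proves this upper bound with its sharp constant. The Supplementary Material proves the matching lower bound for every controller.

*Conclusions*—The boundary found in [3] depends on the drive being classical. Near the circle $x=0$ it also limits feedback from measurements of $X$, so within the model (1) a state beyond it certifies quantum memory in the controller. A smaller forbidden region persists for all quantum controllers. We have found its depth up to constant factors everywhere, and sharply near the circle. We have not determined the exact shape of $\partial\mathcal R_q$ away from the circle, or whether $\mathcal R_m$ is globally the convex hull of $\mathcal R$.

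## Appendix: Construction of the asymptotically optimal protocol

Here and in Section II below, $\tau=T-t$ is the remaining time, and

$$
\mu(\tau)=\mu_{\alpha/a}(\tau/a)=a^{-2}\min_{n\ge0}\big[(a-\tau v(n))_+^2+\alpha\tau n^2\big].
\tag{A1}
$$

Taking $n=0$ gives $\mu\le1$. For $\tau\ge2a$ we may take $v(n)=a/\tau$ with $n\le2a^2/\tau^2$. This gives

$$
\mu(\tau)\le4\alpha a^2/\tau^3\le4(\tau_0/\tau)^3 .
\tag{A2}
$$

Fix $L\ge8$ and let $a\to0$, so that $L\tau_0\to0$. All estimates are uniform in $\alpha$. Terms written with $o(\cdot)$ may depend on $L$, while $C$ denotes absolute constants.

Every unitary commuting with $X\otimes I$ is a limit of short pulses in (1), so we may apply it instantaneously. Two unit vectors with the same $\langle X\rangle$ are related by such a unitary, since their components in each eigenspace of $X$ have equal norms. We may also measure any observable commuting with $X\otimes I$, by recording the outcome in the controller.

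Let $X',Z'$ be Pauli matrices of an ancilla qubit, with $Z'|0\rangle=|0\rangle$. Put $w(\tau)=(1-2\mu(\tau))_+$, which is the minimizer in the definition of $G$. Define $\hat x(\tau)$ on $[0,1]$ by

$$
\frac{d\hat x}{d\tau}=\frac\alpha2(1-w\hat x^2)\hat x,\qquad \hat x(0)=a .
$$

Then $a\le\hat x(\tau)\le ae^{\alpha\tau/2}$. The protocol has duration $\pi/2+1$.

**Loading.** Write $b_\eta=\cos\eta\,|g1\rangle+\sin\eta\,|e0\rangle$. Choose small angles $\eta,\eta_0$ with $\sin\eta=\hat x(1)$ and $\tan\eta_0=e^{\pi\alpha/4}\tan\eta$. Transform $|g0\rangle$ into $(|g0\rangle+ib_{\eta_0})/\sqrt2$; both vectors have $\langle X\rangle=0$.

Evolve for time $\pi/2$ with $B=0$ and $H_c=|1\rangle\langle1|$. If no photon is emitted, the unnormalized vector becomes, up to a phase,

$$
\frac{|g0\rangle+\varkappa\,b_\eta}{\sqrt2},\qquad \varkappa=\frac{\cos\eta_0}{\cos\eta}=1-O(\alpha a^2).
$$

After an emission the state is $|g0\rangle$.

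Now measure the involution $\cos\eta\,I\otimes X'+\sin\eta\,X\otimes Z'$, which exchanges $|g0\rangle$ and $b_\eta$. The outcomes $\pm1$ have probabilities $(1\pm\varkappa)/2$. They leave the vectors $(|g0\rangle\pm b_\eta)/\sqrt2$, for which $\langle X\rangle=\pm\sin\eta$. A unitary then resets the ancilla to $|0\rangle$ and leaves the qubit in the pure state $(\pm\sin\eta,0,-\cos\eta)$. On outcome $+1$ we start holding. On outcome $-1$ we start recovery, with $\tau=1$.

**Holding.** Let $\sin\vartheta=\sqrt w\,\hat x$, $c=\cos\vartheta>0$ and $U=\exp(-\frac i2\vartheta X\otimes X')$. In each step of length $h$, apply $U$, evolve with a classical field $u$, apply $U^\dagger$, and measure $Z'$. We have

$$
U^\dagger ZU=cZ+\sin\vartheta\,Y\otimes X',\qquad
U^\dagger\sigma^-U=\tfrac12(X-icY)+\tfrac i2\sin\vartheta\,Z\otimes X'.
$$

The ancilla outcome $|1\rangle$ therefore gives the unnormalized qubit state $\frac{\alpha h}4w\hat x^2Z\rho Z+O(h^2)$. On this outcome we start recovery.

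As $h\to0$, the normalized state conditioned on no such outcome evolves with Hamiltonian $\frac12(cZ+uX)$ and dissipator $\alpha\mathcal D[\frac12(X-icY)]$. The choice $u=cx/z$ keeps $y=0$. With $z=-R$, the equations are

$$
\dot x=-\tfrac\alpha2c^2x,\qquad
\dot R=\alpha c-\tfrac\alpha2(1+c^2)R,\qquad
\dot P=\alpha\big[(R-c)^2-c^2P\big].
$$

Thus $x=\hat x(\tau)$, and $c-R=((1-w)\hat x^2+P)/(c+R)$. Since $P$ starts at zero, it remains $O(\alpha a^4)$, and $c+R=2-O(a^2)$. By (4), this branch ends with infidelity at most

$$
\frac\alpha{16}\int_0^1(1-w)^2\hat x^4\,d\tau+O(\alpha a^6).
\tag{A3}
$$

**Recovery.** The initial state has $x=-\hat x(\tau)$ and $P=O(\alpha a^4)$. We use the classical system (2), and at the end rotate to $y=0$, $z<0$.

Suppose first that $\tau\le L\tau_0$. Let $n$ attain the minimum in (A1). Then $n\le\frac12$, $\tau v(n)\le a$ and $\alpha\tau n^2\le a^2$. Keep

$$
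(y,z)=-R\,\big(2v(n),\,1-2n\big).
$$

Along this motion $|x|\le2a$ and $0\le1+z\le2n+x^2+P$. As long as $P\le5a^2$, equation (2) gives $P\le4\alpha\tau n^2+o(a^2)$. Hence this bound holds throughout. The final coordinate is $x=-a+2\tau v(n)+o(a)$. By (4), the infidelity is at most $a^2(\mu(\tau)+o(1))$.

Now suppose that $L\tau_0\le\tau\le1$. Keep $z<0$, and choose the constant value of $y$ for which $x$ ends at $a$. Equation (2) gives $|y|\le8a/(3\tau)\le\frac13$. Since $1+z\le x^2+y^2+P$, we have $\dot P\le2\alpha(x^2+y^2)^2$ while $P\le\frac12$. Thus $P\le C\alpha a^4/\tau^3\le Ca^2$ throughout, which also ensures $|y|<R$. The infidelity is at most $C\alpha a^4/\tau^3$.

**Total error.** Failed loading contributes $O(\alpha^2a^6)$. The other recoveries are weighted by a probability density at most $\frac\alpha4w\hat x^2$. Add their contribution to (A3). For $\tau>L\tau_0$, use $(1-w)^2\le2\mu$ and (A2). Since $\mathcal R_q$ is closed, we obtain

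$$
\varepsilon_q(a)\le\frac{\alpha a^4}{16}\left[\int_0^{L\tau_0}G(\mu(\tau))\,d\tau+\frac{C\tau_0}{L^2}+o(\tau_0)\right].
\tag{A4}
$$

---

# Supplementary material

## I. The scaling function

**Lemma 1.** *The function $F$ has the limits stated in Theorem 2. The integral $J=\int_0^\infty G(\mu(\tau))\,d\tau=aF(\alpha/a)$ lies between two universal positive multiples of $\tau_0$. The part of $J$ with $\tau>L\tau_0$ is at most $8\tau_0/L^2$.*

*Proof.* The last claim follows from (A2) and $G(\mu)\le4\mu$. The same bounds justify dominated convergence in both limits below.

As $k\to0$, we have $\mu_k(t)\to(1-t/2)_+^2$. Therefore

$$
F(k)\to2-2\int_0^{1/\sqrt2}(1-2s^2)^2ds=2-\frac{8\sqrt2}{15}.
$$

For $k\to\infty$, rescale $n$ by $k^{-2/3}$. This gives

$$
\mu_k(k^{1/3}t)\to\mu_\infty(t)=\min_{0\le q\le1}\big[q^2+(1-q)^4/t^3\big].
$$

At the minimizer, $t=(1-q)(2/q)^{1/3}$ and $\mu_\infty=q(1+q)/2$. The value $\mu_\infty=\frac12$ corresponds to $q_0=(\sqrt5-1)/2$. Integrating by parts and using $q_0^2=1-q_0$, we get

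$$
\int_0^\infty G(\mu_\infty)\,dt
=2^{4/3}\int_0^{q_0}q^{-1/3}(1-4q^2+q^3+2q^4)\,dq
=(4q_0)^{2/3}\,\frac{117q_0+90}{154}=F_\infty .
$$

Since $F$ is nondecreasing, these limits show that $F(k)$ is comparable to $1+k^{1/3}$. This is the claim about $J$. ∎

## II. Lower bound for an arbitrary controller

Fix a protocol with final infidelity $\varepsilon$. By adding an initial wait, assume $T\ge1$. All estimates in this section are independent of the controller and its dimension. We omit identity factors on the controller.

Let $|a\rangle$ be the target vector, and put $\bar a=\sqrt{1-a^2}$, $S=|a\rangle\langle a^\perp|$ and $Q=S^\dagger S$. For a suitable phase of $|a^\perp\rangle$,

$$
X-a=\bar a(S+S^\dagger)-2aQ .
\tag{S1}
$$

Let $E(t)$ solve the adjoint of (1) backward from $E(T)=Q$. Then $0\le E(t)\le I$. Define the seminorm

$$
\|\xi\|_t=\langle\xi,E(t)\xi\rangle^{1/2}.
$$

For a unit vector, $\|\xi\|_t^2$ is the final infidelity obtained by starting from $\xi$ at time $t$. The actual state at time $t$ is a mixture of unit vectors, so at least one of them satisfies $\|\xi\|_t^2\le\varepsilon$.

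We use the quantum-jump decomposition [13]. Let $M(s,t)$ be the contractive propagator generated by $-iH-\frac\alpha2\sigma^+\sigma^-$. Given $\|\xi\|\le1$ at time $t$, put $\xi(s)=M(s,t)\xi$. Differentiation gives $\frac d{ds}\|\xi(s)\|_s^2=-\alpha\|\sigma^-\xi(s)\|_s^2$, and hence

$$
\|\xi\|_t^2=\|Q\xi(T)\|^2+\alpha\int_t^T\|\sigma^-\xi(s)\|_s^2\,ds .
\tag{S2}
$$

Write $x,y,n$ for the unnormalized expectations of $X,Y,\sigma^+\sigma^-$ in $\xi(s)$. Since the controls commute with $X$,

$$
\dot x=-y-\tfrac\alpha2x,\qquad \tfrac d{ds}\|\xi(s)\|^2=-\alpha n .
\tag{S3}
$$

The first equation also holds under the full evolution (1). The Cauchy–Schwarz inequality and (S1) give

$$
|x|,|y|\le2v(n)\le2\sqrt n,\qquad
\big|x(T)-a\|\xi(T)\|^2\big|\le2\|Q\xi(T)\|.
\tag{S4}
$$

**Lemma 2.** *For all $0<a\le1$, we have $\varepsilon\ge\alpha a^5/768$.*

*Proof.* We may assume $\varepsilon\le a^2/576$. At $t=T-a/6$, choose a unit vector with $\|\xi\|_t^2\le\varepsilon$. By (S2)–(S4), $x(T)\ge\frac56a-\frac1{12}a$ and $|\dot x|\le\frac32$. Thus $x\ge a/2$ and $n\ge a^2/16$ on $[t,T]$.

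The normalized vector $\sigma^-\xi(s)$ has $\langle X\rangle=0$, so under (1) it ends with $\langle X\rangle\le a/4$. By (4), its final infidelity exceeds $a^2/8$. Now (S2) gives $\varepsilon\ge\alpha\cdot\frac a6\cdot\frac{a^2}{16}\cdot\frac{a^2}8$. ∎

For the sharp bound, we must identify the part of an emission error that no controller can repair. The next lemma shows that, if $\xi$ is sent close to the target in a short time, a vector close to $X\xi$ is sent almost entirely to the orthogonal state.

**Lemma 3.** *Let $\|\xi\|\le1$, and put $\tau=T-t$ and $\ell=\int_t^T\sqrt{n(s)}\,ds$. There is a vector $\zeta$ such that $E(t)\ge|\zeta\rangle\langle\zeta|$ and*

$$
\big\|\bar a\zeta-e^{(i-\alpha/2)\tau}X\xi+a\xi\big\|\le3\ell+2\|\xi\|_t .
\tag{S5}
$$

*Consequently,*

$$
e^{-\tau/2}n(t)\le\|\sigma^-\xi\|_t+\big(a+3\ell+2\|\xi\|_t\big)\sqrt{n(t)} .
\tag{S6}
$$

*Proof.* Put $M=M(T,t)$ and $\zeta=M^\dagger S^\dagger M\xi$. For every $\chi$, equation (S2) gives $|\langle\zeta,\chi\rangle|\le\|SM\chi\|\le\|\chi\|_t$. This is the operator inequality.

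By (S1), $\bar aS^\dagger=X-a+(2aS^\dagger-\bar a)S$. Since $4a^2+\bar a^2\le4$,

$$
\|\bar a\zeta-M^\dagger(X-a)M\xi\|\le2\|Q\xi(T)\|\le2\|\xi\|_t .
$$

Write $M_s=M(s,t)$. Using $-Y=iX-2i\sigma^-$, we find

$$
\partial_s(M_s^\dagger XM_s)=M_s^\dagger\big[(i-\tfrac\alpha2)X-2i\sigma^-\big]M_s,\qquad
\partial_s(M_s^\dagger M_s)=-\alpha M_s^\dagger\sigma^+\sigma^-M_s .
$$

Apply both identities to $\xi$ and integrate. This gives

$$
\|M^\dagger XM\xi-e^{(i-\alpha/2)\tau}X\xi\|\le2\ell,\qquad \|M^\dagger M\xi-\xi\|\le\ell,
$$

and (S5) follows. To obtain (S6), pair the vector in (S5) with $\sigma^-\xi$ and use $X\sigma^-=\sigma^+\sigma^-$. ∎

Suppose that $\|\xi\|_t\le a$ and $\tau\le\frac18$. Let $\nu$ and $f$ be the root mean squares over $[t,T]$ of $n(s)$ and $\|\sigma^-\xi(s)\|_s$, respectively. Then $\ell\le\tau\sqrt\nu$. Apply (S6) to each $\xi(s)$ and take root mean squares. We get $(1-4\tau)\nu\le f+3a\sqrt\nu$, so

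$$
\sqrt\nu\le(1+O(\tau))\sqrt f+O(a).
\tag{S7}
$$

This estimate shows that the classical recovery of the Appendix is asymptotically optimal among quantum recoveries.

**Lemma 4.** *Let $\tau\le\frac18$ and $0\le\delta\le1$. If $\xi$ is a unit vector with $\langle\xi,X\xi\rangle\le-(1-\delta)a$, then*

$$
\|\xi\|_t^2\ge a^2\big(\mu(\tau)-O(\delta+\tau)\big).
$$

*Proof.* Since $\mu\le1$, we may assume $\|\xi\|_t\le a$. Put $q=\|Q\xi(T)\|$. The function $v$ is concave and nondecreasing, so (S3) and (S4) give

$$
a(1-\tau)-2q\le x(T)\le-(1-\delta)(1-\tau)a+2\tau v(\nu).
$$

The function $b\mapsto v(b^2)$ is concave, nondecreasing and $1$-Lipschitz on $b\ge0$, and it vanishes at zero. Thus (S7) implies $v(\nu)\le(1+O(\tau))v(f)+O(a)$. It follows that $q+\tau v(f)\ge a(1-O(\delta+\tau))$. By (S2),

$$
\|\xi\|_t^2=q^2+\alpha\tau f^2\ge(a-\tau v(f))_+^2+\alpha\tau f^2-O\big(a^2(\delta+\tau)\big).
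$$

Comparison with (A1) proves the claim. ∎

**Lemma 5.** *For fixed $L\ge8$, as $a\to0$,*

$$
\varepsilon\ge\frac{\alpha a^4}{16}\left[\int_0^{L\tau_0}G(\mu(\tau))\,d\tau-o(\tau_0)\right].
$$

*Proof.* Since $G\le1$, we may assume $\varepsilon\le\alpha a^4L\tau_0$. At $t_0=T-L\tau_0$, choose a unit vector $\psi$ with $\|\psi\|_{t_0}^2\le\varepsilon$, and follow its no-jump trajectory. Equation (S2) gives $f\le a^2$, so $\nu=O(a^2)$ by (S7). By (S2)–(S4), uniformly for $t\in[t_0,T]$,

$$
\|\psi(t)\|=1-o(1),\quad \|\psi(t)\|_t=o(a^2),\quad \int_t^T\!\sqrt n\,ds=o(a),\quad x(t)=a+o(a).
\tag{S8}
$$

In view of (S2), it suffices to prove, uniformly in $t$, that

$$
\|\sigma^-\psi(t)\|_t^2\ge\frac{a^4}{16}\big(G(\mu(\tau))-o(1)\big).
\tag{S9}
$$

Fix $t$, and from now on let $\psi$ denote the normalized vector $\psi(t)$. Normalization affects neither (S8) nor (S9). If $n\ge4a^2$, then (S6) gives $\|\sigma^-\psi\|_t\ge(2-o(1))a^2$, which is enough. Assume therefore that $n\le4a^2$.

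**1. Remove the component along $\psi$.** Put

$$
m=\langle\psi,\sigma^-\psi\rangle=\tfrac12(x-iy),\qquad
\chi=(\sigma^--m)\psi,\qquad w=4\|\chi\|^2/a^2 .
$$

Then $\chi\perp\psi$, $0\le w\le16$, and $\|\sigma^-\psi\|_t\ge\|\chi\|_t-o(a^2)$. The identities $\sigma^+X\sigma^-=0$ and $X\sigma^-=\sigma^+\sigma^-$ give

$$
\langle\chi,X\chi\rangle=-x\|\chi\|^2,\qquad
\langle X\psi,\chi\rangle=\|\chi\|^2-m^2 .
\tag{S10}
$$

**2. Estimate the component along $\zeta$.** Take $\zeta$ from Lemma 3, applied to $\psi$. By (S8),

$$
\bar a\zeta=e^{(i-\alpha/2)\tau}X\psi-a\psi+o(a).
$$

In particular, $\zeta=X\psi+o(1)$. Put $b=\langle\zeta,\chi\rangle$. Since $\chi\perp\psi$, we have $|b|=\big|\|\chi\|^2-m^2\big|+o(a^2)=O(a^2)$. Moreover,

$$
16\big|\|\chi\|^2-m^2\big|^2=(wa^2-x^2)^2+2y^2(wa^2+x^2)+y^4 .
$$

Therefore

$$
|b|^2\ge\frac{a^4}{16}\big((1-w)^2-o(1)\big).
\tag{S11}
$$

**3. Estimate the remaining component.** Let $\chi'=\chi-b\zeta/\|\zeta\|^2$, so that $\chi'\perp\zeta$. Since $X\zeta=\psi+o(1)$, we have $\langle\chi,X\zeta\rangle=o(a)$. Together with (S10), this gives

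$$
\|\chi'\|^2=\tfrac14wa^2+O(a^4),\qquad
\langle\chi',X\chi'\rangle=-a\|\chi'\|^2+o(a^3).
$$

If $w\ge w_0$ for a fixed $w_0>0$, apply Lemma 4 to $\chi'/\|\chi'\|$, with $\delta=o(1)$. We obtain

$$
\|\chi'\|_t^2\ge\frac{a^4}4\big(w\mu(\tau)-o(1)\big).
\tag{S12}
$$

For $w<w_0$, the same inequality holds trivially with $w_0$ in place of $o(1)$. Since $w_0$ is arbitrary, (S12) holds uniformly in $w$.

**4. Add the two costs.** Let $\|\cdot\|'$ be the seminorm of the positive operator $E(t)-|\zeta\rangle\langle\zeta|$. Then $\|\chi'\|'=\|\chi'\|_t$. Since $E(t)\le I$, we also have $(\|\zeta\|')^2\le\|\zeta\|^2-\|\zeta\|^4=o(1)$. The triangle inequality gives

$$
\|\chi\|_t^2=|b|^2+(\|\chi\|')^2\ge|b|^2+\big(\|\chi'\|_t-o(a^2)\big)_+^2 .
$$

By (S11) and (S12), the right side is at least $\frac{a^4}{16}\big[(1-w)^2+4w\mu(\tau)-o(1)\big]$. Minimizing over $w$ proves (S9). ∎

*Proof of Theorem 2.* Lemma 1, Lemma 5 and (A4) give

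$$
\varepsilon_q(a)=\frac{\alpha a^4J}{16}\big(1+O(L^{-2})+o(1)\big).
$$

Let $a\to0$ and then $L\to\infty$. This proves (7), and also (6) for $0<a\le a_0$ with a universal $a_0>0$. The case $a=0$ is trivial. For $a\ge a_0$, Lemma 2 and the ball in Theorem 1 give $\alpha a_0^5/768\le\varepsilon_q(a)\le\pi\alpha/8$, which completes (6). ∎

## III. Shape of the boundary

*Proof of Theorem 3.* Fix $\alpha$. By Theorem 2, $\varepsilon_q(a)\sim\frac1{16}F_\infty\alpha^{4/3}a^{14/3}$.

For small $x>0$, take an optimal state for the target $a=x+x^2$. By (4), it has $P\le4\varepsilon_q(a)$, and its first coordinate lies in $(x,x+2x^2)$. Keep $y=0$ and $z<0$. By (2), the first coordinate decays to $x$ within time $4x/\alpha$, while $\dot P\le O(\alpha x^4)$. Hence

$$
P_q(x)\le4\varepsilon_q(x+x^2)+O(x^5).
$$

Conversely, rotate a state attaining $P_q(x)$ to $y=0$, $z<0$. Then (4) gives $4\varepsilon_q(x)\le P_q(x)+O(P_q(x)^2)$. These two bounds prove (8).

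The convex set $\mathcal R_q$ is described by $R\le R_q(x)=\sqrt{1-x^2-P_q(x)}$. A $C^5$ function that is $o(x^4)$ is $O(x^5)$. Thus neither $P_q$ nor $R_q$ is $C^5$ at zero.

The function $R_q$ is concave, and hence continuous near zero. By (3) and (8), $P_q(x)<P_c(x)$ for small $x\ne0$. All points of $\Gamma^\pm$ sufficiently close to $N$ are therefore interior points of $\mathcal R_q$.

Any later point of $\Gamma^\pm$, including its endpoint, is reached from one of these in finite time by some control $\theta(t)$. Regard this control as a fixed function of time. Its flow is an affine bijection of the $(x,R)$-plane, where $R$ may have either sign as in [1]. It maps the meridian section of $\mathcal R_q$ into itself, because a classical protocol can be appended to any quantum one. It therefore maps interior points to interior points. Rotation about the $x$-axis and Theorem 1 finish the proof. ∎

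## IV. Measurement feedback

We construct a function of the conditional state whose mean stays nonnegative under both the dynamics and the measurements. First we need estimates on $\Gamma^+$, the branch with $x>0$, that are uniform in $\alpha$.

By [3, Eqs. (3)–(6) and Lemmas 3, 4, 6], this branch lies on the surface

$$
z(x^2+y^2)+(1+z)(2R^2+\alpha xy)=0 .
\tag{S13}
$$

This equation says that the velocity in the $(x,R)$-plane is parallel to its $\theta$-derivative. The branch leaves $N$ with $y/x\to-\beta$. It satisfies $\dot y=x-\frac\alpha2y-zu_b$, where

$$
u_b=\frac{(1+z)(2xz+2\alpha y+\alpha yz)}{y^2+z^2+z^3}.
$$

**Lemma 6.** *Along $\Gamma^+$ near $N$, put $d=-(1+z)/z$ and $\lambda=P_c'(x)$. Then*

$$
\lambda=-2\alpha dy,\qquad \dot\lambda=\alpha(d-\tfrac12)\lambda+2\alpha dx .
\tag{S14}
$$

*With relative errors $O(x^2)$, uniformly in $\alpha\in(0,1)$,*

$$
\dot x\simeq(\beta-\tfrac\alpha2)x,\quad
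d\simeq\tfrac12(1+\beta^2)x^2,\quad
\lambda\simeq\alpha\beta(1+\beta^2)x^3,\quad
P_c\simeq\tfrac14\lambda x .
\tag{S15}
$$

*Proof.* With $z=-\sqrt{1-P_c(x)-x^2-y^2}$, define

$$
\Phi(x,y)=\alpha\big[(1+z)^2-P_c(x)\big]+P_c'(x)\big(y+\tfrac\alpha2x\big).
$$

This is the derivative of $P-P_c(x)$ under (2), at a point of the boundary. On $\Gamma^+$ we have $\Phi=0$, and (S13) gives $\partial_y\Phi=0$. Differentiating along the curve then gives $\partial_x\Phi=0$. These last two equations are (S14).

Near $N$, equation (S13) determines $z$ analytically, with $1+z=\frac12(x^2+y^2)$ up to terms of degree four. In the coordinate $b=-y/x$, the motion becomes

$$
\dot x=(b-\tfrac\alpha2)x,\qquad
\dot b=\frac{(1+b^2)(1+\alpha b-3b^2)}{1+3b^2}+O(x^2).
$$

This is the blow-up of [3] in another chart. The vector field is analytic in $(x,b,\alpha)$. For every $\alpha$ in the compact interval $[0,1]$, the point $(0,\beta)$ is a hyperbolic saddle. Its unstable manifold depends smoothly on $\alpha$, so $b=\beta+O(x^2)$ on $\Gamma^+$, uniformly in $\alpha$. This gives the estimates for $\dot x$ and $d$. The other two follow from (S14) and integration. ∎

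*Proof of Theorem 4.* Fix a point of the initial arc of $\Gamma^+$ with $0<x\le x_0$, and a feedback protocol of duration $T$. Parametrize $\Gamma^+$ so that it reaches this point at time $T$. Mark its coordinates by a star, and let $d$ and $\lambda$ refer to this reference trajectory.

By refining the record, we may assume that each measurement outcome has one Kraus operator. For the conditional state, put $\delta_x=x-x_*$ and $\delta_y=y-y_*$. With $j=\frac12\alpha x_*^2$, define

$$
\begin{aligned}
V_1&=P-P_*-\lambda\delta_x+j\delta_x^2,\\
V_2&=j(1-x^2)-P_*-\lambda\delta_x+j\delta_x^2,\qquad V=\min(V_1,V_2).
\end{aligned}
$$

**1. Evolution between measurements.** We use the identities

$$
(1+z)^2-(1+z_*)^2=d(z_*^2-z^2)+(1+d)(z-z_*)^2,
$$

$$
z_*^2-z^2=P-P_*+2x_*\delta_x+2y_*\delta_y+\delta_x^2+\delta_y^2 .
$$

Substitute them into (2) and discard the nonnegative term containing $(z-z_*)^2$. The linear terms cancel by (S14), leaving

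$$
\dot V_1+\alpha(1-d)V_1\ge\alpha d\,\delta_y^2-2j\,\delta_x\delta_y+\big[\dot j+\alpha d(1-j)\big]\delta_x^2 .
$$

Since $\beta^2\ge\frac13$, estimate (S15) gives $\alpha d\ge(\frac43-O(x_0^2))j$ and $\dot j\ge0$. For small $x_0$, both diagonal coefficients are at least $j$. The right side is then nonnegative.

Next, $V_2=j(1-x_*^2)-P_*-(\lambda+2jx_*)\delta_x$. Both $\delta_x$ and $\dot\delta_x$ are bounded on the Bloch ball. Hence (S14) and (S15) give

$$
\dot V_2+\alpha(1-d)V_2=\dot j+\alpha j+O(\alpha x_*^3)=\alpha\beta x_*^2+O(\alpha x_*^3)\ge0 .
$$

Thus $V\exp\big(\alpha\int_0^t(1-d)\,ds\big)$ is nondecreasing between measurements. The required smallness of $x_0$ is independent of $\alpha$.

**2. Measurements.** States with $x=\pm1$ are unaffected. For any other state, in the eigenbasis of $X$,

$$
p:=\frac P{1-x^2}=1-\frac{|\rho_{+-}|^2}{\rho_{++}\rho_{--}} .
$$

The Kraus operators are diagonal in this basis. Every conditional outcome therefore satisfies $P=p(1-x^2)$ with the same $p$, and the mean of $x$ is preserved. On this ellipsoid,

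$$
V=\min(p,j)(1-x^2)-P_*-\lambda\delta_x+j\delta_x^2,
$$

which is a convex function of $x$. By Jensen's inequality, a measurement cannot decrease $\mathbb EV$.

**3. The final state.** Initially $V=-P_*+\lambda x_*+jx_*^2\ge0$, by (S15). Steps 1 and 2 give $\mathbb EV(T)\ge0$. Since $j\le1$,

$$
V\le P-P_*-\lambda\delta_x+\delta_x^2=R_*^2-R^2-(\lambda+2x_*)\delta_x .
$$

The last expression is concave in $\mathbf r$, so it is nonnegative at the average final state. By closure, it is nonnegative on all of $\mathcal R_m$. In particular, the section of $\mathcal R_m$ at $x=x_*$ is contained in the disk $R\le R_*$.

It remains to check that $\mathcal R$ contains this disk. Start on its rim, and keep $y=-\alpha x_*/2$ and $z\ge0$. Then $\dot x=0$ and $\dot P\ge\alpha(1-P)\ge\alpha x_*^2$. This motion passes through all radii from $R_*$ down to $\alpha x_*/2$. For small $x_0$, the remaining points of the disk lie in the ball of Theorem 1.

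The sections of $\mathcal R_m$ and $\mathcal R$ therefore agree for $0<x\le x_0$. Negative $x$ follows by symmetry. Since $\mathcal R$ is closed, letting $x\to0$ shows that both sections at $x=0$ are the full unit disk. ∎
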